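\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uref}{u_{\mathrm{ref}}}
\newcommand{\CA}{C_{\mathscr A}}
\newcommand{\MA}{M_{\mathscr A}}
\newcommand{\loc}{\mathrm{loc}}

\title{A Direct Proof of Predictor-Based Tracking for the Periodic
Kuramoto--Sivashinsky Equation with Constant Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential tracking under a known constant input delay is revisited for the
one-dimensional periodic Kuramoto--Sivashinsky equation with zero mean.
Ciss\'e showed that full-state predictor feedback, acting through sufficiently
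many Fourier modes with a sufficiently large gain, gives a globally well-posed
closed loop that tracks every complete trajectory on the global attractor at a
uniform exponential rate. A short proof of this theorem is given for the same
controller and under the same hypotheses. The closed loop is identified with one
delay-free equation whose damping is switched on after one delay interval. One
Picard iteration solves this equation globally, and its energy balance gives the
decay. Backstepping transformations, Galerkin approximations, and compactness
arguments are not needed. The resulting estimate has an explicit constant and
twice the originally stated decay rate.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many dissipative partial differential equations, instability is confined to
finitely many large scales, so that a finite-dimensional input can steer the
whole state. The periodic Kuramoto--Sivashinsky (KS) equation is a standard test
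of this principle. Its zero-mean solutions approach a compact global attractor
\cite{NST,CEES,Goodman}, and the trajectories on this attractor are natural
nonstationary targets for feedback control.

For instantaneous actuation, the tracking mechanism is well understood. Azouani
and Titi \cite{AT} proposed damping finitely many determining parameters of the
error. Lunasin and Titi \cite[Section~4.2]{LT} applied this feedback to a
reference solution of the KS equation, using an energy estimate in which the
cubic term cancels. Rodrigues and Seifu \cite{RS} obtained semiglobal
stabilization to trajectories with localized actuators.

An input delay is classically compensated by evaluating the feedback on a
prediction of the state \cite{MO,Artstein}. Guzm\'an, Marx, and Cerpa \cite{GMC}
used this approach for the linear KS equation. For nonlinear ordinary
differential equations, two methods of analysis are available. One applies a
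backstepping transformation to the actuator state \cite{Krstic}. The other
estimates the solution separately before and after the first command arrives;
see Bekiaris-Liberis and Krstic \cite[Section~IV]{BK}, where asymptotic stability
is proved in this way for continuous, compatible input histories.

Ciss\'e \cite[Theorem~3.7]{Cisse} recently established global well-posedness and
uniform exponential tracking for the nonlinear periodic KS equation with a known
constant input delay, under a spectral condition on the gain and the number of
actuated modes. That proof follows the first method and rests on six
propositions. The nominal system and the predictor are each constructed by
Galerkin approximation and the Aubin--Lions lemma. A nonlinear backstepping
transformation and its inverse are then estimated, and a target cascade is
solved. Finally, the cascade is shown to be equivalent to the closed loop, first
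for classical solutions and then by approximation of the data.

The purpose of this paper is to prove the same theorem by the second method. The
simplifications are threefold. First, the convection term is Lipschitz from
bounded subsets of $L^2$ to $H^{-2}$, and a radial cutoff preserves its energy
bound. One Picard iteration therefore gives global existence and uniqueness for
both the predictor and the closed loop. Second, the prediction is exact for every
input, whether or not that input is generated by the feedback. This identifies
the closed loop with a delay-free equation directly for square-integrable data.
Third, one energy functional controls both the tracking error and the delay line.

The individual devices are known. The two-stage estimate follows the pattern of
\cite{BK}, and the energy computation is that of \cite{LT,Cisse}. Exactness of
the prediction is classical and appears for closed-loop solutions in
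\cite[Proposition~3.3]{Cisse}, a paper which also derives from its target system
that the error dynamics are nominal after one delay interval. Multiplying a
convection term by a norm-dependent cutoff is a standard device, used for the
Navier--Stokes equations in \cite{CRK}. The contribution is their combination
into a short, complete proof. No result of \cite{Cisse} is used, and the theory
of the attractor enters only through the constants in the hypothesis.

Section~\ref{sec:problem} fixes the model and the notion of solution.
Section~\ref{sec:analysis} recalls the controller and proves the theorem.
Section~\ref{sec:conclusion} comments on the scope of the argument.

\subsection*{Notation}

Fix a period $L>0$, a delay $D>0$, and $N\in\mathbb N$, and put $m=2N$. Let $H$
be the space of real zero-mean functions in $L^2(\mathbb T_L)$, where
$\mathbb T_L=\mathbb R/L\mathbb Z$. Let $V=H^2(\mathbb T_L)\cap H$, with
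$\|\varphi\|_V^2=\|\varphi\|_H^2+\|\varphi_{xx}\|_H^2$. Then
$V\subset H\subset V'$, and $\langle\cdot,\cdot\rangle$ denotes both the inner
product of $H$ and the pairing of $V'$ with $V$. The Euclidean norm is $|\cdot|$.
The state space is $\mathcal X=H\times\mathcal Z$, where
$\mathcal Z=L^2((0,D);\mathbb R^m)$ and
$\|(w,z)\|_{\mathcal X}^2=\|w\|_H^2+\|z\|_{\mathcal Z}^2$.

\section{Problem Formulation}
\label{sec:problem}

The setting of \cite{Cisse} is recalled below, together with the elementary
inequalities needed later.

\subsection{Plant and Spectral Actuation}

For $k\geq1$, set $q_k=2\pi k/L$, $a_k=q_k^4-q_k^2$, and
\[
b_{2k-1}(x)=\sqrt{2/L}\,\cos(q_kx),\qquad
b_{2k}(x)=\sqrt{2/L}\,\sin(q_kx).
\]
These functions form an orthonormal basis of $H$. Given an initial time
$\tau\geq0$, the plant is
\begin{equation}
u_t+u_{xxxx}+u_{xx}+uu_x=BU(t-D),\qquad t>\tau,\quad x\in\mathbb T_L,
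\label{eq:plant}
\end{equation}
where $B\xi=\sum_{j=1}^m\xi_jb_j$. The map $B:\mathbb R^m\to H$ is an isometry,
and $P_N=BB^*$ is the orthogonal projection onto its range.

Let $\mathcal A=-\partial_x^4-\partial_x^2$. For $j\in\{2k-1,2k\}$, write
$\alpha_j=a_k$ and $\beta_j=1+q_k^4$. Then $\mathcal Ab_j=-\alpha_jb_j$ and, with
$\varphi_j=\langle\varphi,b_j\rangle$,
\[
\|\varphi\|_V^2=\sum_j\beta_j\varphi_j^2,\qquad
\|\varphi\|_{V'}^2=\sum_j\beta_j^{-1}\varphi_j^2 .
\]
Since $|\alpha_j|\leq\beta_j$, the operator $\mathcal A$ is bounded from $V$ to
$V'$. Expanding $(q_k^2-\frac12)^2\geq0$ and $(q_k^2-1)^2\geq0$ gives
\begin{equation}
\alpha_j\geq-\tfrac14,\qquad 2\alpha_j\geq\beta_j-2.
\label{eq:symbol}
\end{equation}

Let $I=[t_0,t_1]$ and $g\in L^2(I;V')$. A \emph{mild solution} of
$\dot y=\mathcal Ay+g$ is a function $y\in C(I;H)$ such that
\begin{equation}
y(t)=e^{(t-t_0)\mathcal A}y(t_0)
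+\int_{t_0}^te^{(t-\sigma)\mathcal A}g(\sigma)\,d\sigma
\quad\text{in }V',\qquad t\in I.
\label{eq:mild}
\end{equation}
Equivalently, every coefficient $y_j$ is absolutely continuous and
$\dot y_j=-\alpha_jy_j+g_j$ almost everywhere. In particular, mild solutions
restrict to mild solutions on subintervals. The same definition is used when $g$
depends on $y$. On a half-line, it is imposed on every compact subinterval.

\subsection{Tracking Error and Delay Line}

Let $\mathscr A$ be the global attractor of the uncontrolled equation in $H$. It
is bounded in $H^2(\mathbb T_L)$. As in \cite{Cisse}, set
$\MA=\sup_{\varphi\in\mathscr A}\|\varphi\|_{H^2}$ and
$\CA=\frac12C_{\mathrm{emb}}\MA$, where $C_{\mathrm{emb}}$ is the constant of the
embedding $H^1(\mathbb T_L)\subset L^\infty(\mathbb T_L)$. A \emph{complete
reference trajectory} is a solution $\uref\in C(\mathbb R;H)$ of the uncontrolled
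equation with values in $\mathscr A$. It satisfies
\begin{equation}
\|\uref(t)\|_H\leq\MA,\qquad
\tfrac12\|\partial_x\uref(t)\|_{L^\infty}\leq\CA,\qquad t\in\mathbb R.
\label{eq:reference}
\end{equation}

Denote by $v(t)=U(t-D)$ the input acting on the plant at time $t$. The error
$w=u-\uref$ obeys
\begin{equation}
\dot w=\mathcal Aw+F(t,w)+Bv,\qquad
F(t,\varphi)=-\partial_x\bigl(\uref(t)\varphi+\tfrac12\varphi^2\bigr).
\label{eq:error}
\end{equation}
For $\psi\in V$, the function $\psi_x$ vanishes somewhere, so that
$\|\psi_x\|_{L^\infty}\leq\|\psi_{xx}\|_{L^1}\leq\sqrt L\,\|\psi\|_V$. By
duality, $\|\partial_xh\|_{V'}\leq\sqrt L\,\|h\|_{L^1}$ for $h\in L^1(\mathbb T_L)$.
Hence $F$ is a continuous map from $\mathbb R\times H$ to $V'$. Factoring the
difference of squares gives
\begin{equation}
\|F(t,\varphi)-F(t,\tilde\varphi)\|_{V'}
\leq\sqrt L\,(\MA+R)\|\varphi-\tilde\varphi\|_H
\quad\text{if }\|\varphi\|_H,\|\tilde\varphi\|_H\leq R.
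\label{eq:lipschitz}
\end{equation}
For $\varphi\in V$ and $\theta\in[0,1]$, the identity
$\int_0^L\varphi^2\varphi_x\,dx=0$ and an integration by parts give
\begin{equation}
\langle F(t,\theta\varphi),\varphi\rangle
=-\frac\theta2\int_0^L\partial_x\uref(t)\,\varphi^2\,dx
\leq\CA\|\varphi\|_H^2 .
\label{eq:convection}
\end{equation}

The delay-line state $z$ solves $z_t=z_s$ on $0<s<D$, with inflow $z(t,D)=U(t)$
and outflow $z(t,0)=v(t)$. As in \cite{Cisse}, this equation is understood along
characteristics:
\begin{equation}
z(t,s)=v(t+s)\qquad\text{for every }t\geq\tau\text{ and a.e. }s\in(0,D).
\label{eq:line}
\end{equation}

\subsection{Tracking Objective}

Suppose that a feedback law determines $U(t)$ from $(w(t),z(t,\cdot))$ and the
reference on $[t,t+D]$. A \emph{global mild solution of the closed loop} with
data $(w_\tau,z_\tau)\in\mathcal X$ is a pair
$(w,z)\in C([\tau,\infty);\mathcal X)$ that takes this value at $\tau$ and has the
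following properties for some $v\in L^2_\loc([\tau,\infty);\mathbb R^m)$:
equation \eqref{eq:error} holds in the mild sense, relation \eqref{eq:line}
holds, and $U(t)=v(t+D)$ satisfies the feedback law for almost every $t\geq\tau$.
No compatibility between $z_\tau$ and the feedback is imposed.

The objective is to show that the predictor feedback gives exactly one such
solution, and that this solution decays exponentially in $\mathcal X$ with
constants that do not depend on $\tau$, the reference, or the data.

\section{Predictor Feedback and Direct Stability Analysis}
\label{sec:analysis}

A delay-free equation with a time-dependent gain is solved first. The predictor
and the closed loop are then recognized as two instances of this equation.

\subsection{Delay-Free Dynamics and Energy Estimates}

Throughout, $N$ and $\mu>0$ satisfy the spectral condition of \cite{Cisse}:
\begin{equation}
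\eta:=\underline a_{N,\mu}-\CA>0,\qquad
\underline a_{N,\mu}:=\min\Bigl\{\min_{1\leq k\leq N}(a_k+\mu),\
\inf_{k>N}a_k\Bigr\}.
\label{eq:spectral}
\end{equation}
Since $a_k\to\infty$, this condition is met by taking first $N$ and then $\mu$
large enough.

The following lemma is the diagonal case of the classical linear parabolic theory
\cite[Chapter~3]{LM}. Its proof is included for completeness.

\begin{lemma}
\label{lem:linear}
Let $I=[t_0,t_1]$, $y^0\in H$, and $g\in L^2(I;V')$. The problem
$\dot y=\mathcal Ay+g$, $y(t_0)=y^0$, has a unique mild solution. It satisfies
$y\in L^2(I;V)$, $\dot y\in L^2(I;V')$, and
\begin{equation}
\|y(t)\|_H^2\leq e^{2(t_1-t_0)}
\Bigl(\|y^0\|_H^2+2\int_{t_0}^t\|g\|_{V'}^2\,d\sigma\Bigr),\qquad t\in I.
\label{eq:linear}
\end{equation}
Moreover, $\|y\|_H^2$ is absolutely continuous, with derivative
$2\langle\mathcal Ay+g,y\rangle$.
\end{lemma}

\begin{proof}
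The scalar equations $\dot y_j=-\alpha_jy_j+g_j$ determine the coefficients. By
\eqref{eq:symbol} and Young's inequality,
$\frac{d}{dt}y_j^2+\frac12\beta_jy_j^2\leq2y_j^2+2\beta_j^{-1}g_j^2$. Gronwall's
inequality then gives
\[
y_j(t)^2+\frac12\int_{t_0}^t\beta_jy_j^2\,d\sigma
\leq e^{2(t_1-t_0)}
\Bigl((y_j^0)^2+2\int_{t_0}^t\beta_j^{-1}g_j^2\,d\sigma\Bigr).
\]
The right-hand sides at $t=t_1$ are summable in $j$. Thus $y=\sum_jy_jb_j$
converges in $C(I;H)\cap L^2(I;V)$, estimate \eqref{eq:linear} holds, and
$\dot y=\mathcal Ay+g\in L^2(I;V')$. The last assertion follows by summing the
identities $y_j(t)^2-(y_j^0)^2=2\int_{t_0}^t\dot y_jy_j\,d\sigma$, which is
legitimate because $\sum_j|\dot y_jy_j|\leq\|\dot y\|_{V'}\|y\|_V\in L^1(I)$.
\end{proof}

\begin{proposition}
\label{prop:delay-free}
Let $I=[t_0,t_1]$, $y^0\in H$, and $f\in L^2(I;H)$, and let $\nu:I\to[0,\mu]$ be
measurable. The problem
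\begin{equation}
\dot y=\mathcal Ay+F(t,y)-\nu(t)P_Ny+f(t),\qquad y(t_0)=y^0,
\label{eq:delay-free}
\end{equation}
has a unique mild solution on $I$. It satisfies $y\in L^2(I;V)$ and
$\dot y\in L^2(I;V')$, and $\|y\|_H^2$ is absolutely continuous. With
$\gamma=2\CA+\frac32$,
\begin{align}
\frac{d}{dt}\|y\|_H^2&\leq\gamma\|y\|_H^2+\|f\|_H^2
&&\text{a.e. on }I,\label{eq:growth}\\
\frac{d}{dt}\|y\|_H^2&\leq-2\eta\|y\|_H^2
&&\text{a.e. on }\{t:\nu(t)=\mu,\ f(t)=0\}.\label{eq:decay}
\end{align}
\end{proposition}

\begin{proof}
For $R>0$, let $\Pi_R$ be the nearest-point projection of $H$ onto the closed
ball of radius $R$ centered at $0$. It is $1$-Lipschitz, and
$\Pi_R\varphi=\theta\varphi$ for some $\theta\in(0,1]$ depending on $\varphi$.
For $y\in C(I;H)$, let $\Phi_Ry$ be the solution given by Lemma~\ref{lem:linear}
with initial value $y^0$ and
\[
g=F(t,\Pi_Ry)-\nu P_Ny+f .
\]
By \eqref{eq:lipschitz} and \eqref{eq:linear}, there is a constant $c$,
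independent of $y$, $\tilde y$, and $t$, such that
\[
\|\Phi_Ry(t)-\Phi_R\tilde y(t)\|_H^2
\leq c\int_{t_0}^t\|y-\tilde y\|_H^2\,d\sigma .
\]
By induction, the iterate $\Phi_R^n$ has Lipschitz constant at most
$(c^n(t_1-t_0)^n/n!)^{1/2}$ on $C(I;H)$. It is a contraction for large $n$, so
$\Phi_R$ has exactly one fixed point $y$.

This fixed point has the regularity stated in Lemma~\ref{lem:linear}, and
\eqref{eq:convection} gives
\[
\frac12\frac{d}{dt}\|y\|_H^2
\leq\langle\mathcal Ay-\nu P_Ny,y\rangle+\CA\|y\|_H^2+\langle f,y\rangle .
\]
The first term on the right is at most $\frac14\|y\|_H^2$ by \eqref{eq:symbol},
and at most $-\underline a_{N,\mu}\|y\|_H^2$ when $\nu=\mu$. Together with
$2\langle f,y\rangle\leq\|f\|_H^2+\|y\|_H^2$, the first bound gives
\eqref{eq:growth}. The second gives \eqref{eq:decay}.

By \eqref{eq:growth},
$\sup_I\|y\|_H^2\leq e^{\gamma(t_1-t_0)}(\|y^0\|_H^2+\|f\|_{L^2(I;H)}^2)$,
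whatever the value of $R$. If $R^2$ exceeds this bound, then $\Pi_Ry=y$, and $y$
solves \eqref{eq:delay-free}. Finally, any two mild solutions of
\eqref{eq:delay-free} are bounded in $H$. For large $R$, both are fixed points of
$\Phi_R$, so they coincide.
\end{proof}

\subsection{Nonlinear Predictor and Elimination of the Delay}

The controller of \cite{Cisse} is
\begin{equation}
U(t)=-\mu B^*p(t,D),
\label{eq:feedback}
\end{equation}
where $p(t,\cdot)$ is the mild solution on $[0,D]$ of
\begin{equation}
\partial_sp=\mathcal Ap+F(t+s,p)+Bz(t,s),\qquad p(t,0)=w(t).
\label{eq:predictor}
\end{equation}
In the variable $t+s$, this is \eqref{eq:delay-free} on $[t,t+D]$ with $\nu=0$.
The predictor therefore exists and is unique for every
$(w(t),z(t,\cdot))\in\mathcal X$.

\begin{proposition}
\label{prop:closed-loop}
For every $(w_\tau,z_\tau)\in\mathcal X$, the closed loop with feedback
\eqref{eq:feedback} has exactly one global mild solution $(w,z)$. Its first
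component is the mild solution of \eqref{eq:delay-free} on $[\tau,\infty)$ with
initial value $w_\tau$ and
\begin{equation}
\bigl(\nu(t),f(t)\bigr)=
\begin{cases}
\bigl(0,\,Bz_\tau(t-\tau)\bigr),&\tau\leq t<\tau+D,\\
(\mu,\,0),&t\geq\tau+D.
\end{cases}
\label{eq:switch}
\end{equation}
Its second component is given by \eqref{eq:line}, where, almost everywhere,
\begin{equation}
v(t)=
\begin{cases}
z_\tau(t-\tau),&\tau\leq t<\tau+D,\\
-\mu B^*w(t),&t\geq\tau+D.
\end{cases}
\label{eq:input}
\end{equation}
\end{proposition}

\begin{proof}
Let $(w,z)$ satisfy \eqref{eq:error} and \eqref{eq:line} on $[\tau,\infty)$ for an
arbitrary input $v\in L^2_\loc([\tau,\infty);\mathbb R^m)$. For each $t\geq\tau$,
the function $s\mapsto w(t+s)$ is then a mild solution of \eqref{eq:predictor}.
Uniqueness gives $p(t,D)=w(t+D)$. For such a pair, the feedback law
\eqref{eq:feedback} is thus equivalent to the second line of \eqref{eq:input}.
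The initial condition $z(\tau,\cdot)=z_\tau$ is equivalent to the first line.

Consequently, the closed loop consists exactly of \eqref{eq:error},
\eqref{eq:line}, \eqref{eq:input}, and $w(\tau)=w_\tau$. Under \eqref{eq:input},
one has $Bv=-\nu P_Nw+f$ with $(\nu,f)$ as in \eqref{eq:switch}, so
\eqref{eq:error} becomes \eqref{eq:delay-free}. By
Proposition~\ref{prop:delay-free}, this equation has exactly one mild solution on
each interval $[\tau,T]$, and hence exactly one on $[\tau,\infty)$. This solution
determines $v\in L^2_\loc$ through \eqref{eq:input}, and $z$ through
\eqref{eq:line}. Continuity of translations in $L^2$ gives
$z\in C([\tau,\infty);\mathcal Z)$.
\end{proof}

\subsection{Uniform Exponential Stability of the Closed Loop}

The next statement contains \cite[Theorem~3.7]{Cisse}, where the decay rate is
$\eta/2$.

\begin{theorem}[Uniform exponential stability]
\label{thm:main}
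Assume that $N\in\mathbb N$ and $\mu>0$ satisfy \eqref{eq:spectral}. Let
$\tau\geq0$, let $\uref$ be a complete reference trajectory in $\mathscr A$, and
let $(w_\tau,z_\tau)\in\mathcal X$. Then the closed loop with feedback
\eqref{eq:feedback} has a unique global mild solution
$(w,z)\in C([\tau,\infty);\mathcal X)$. This solution satisfies
\[
w\in L^2_\loc([\tau,\infty);V),\qquad \dot w\in L^2_\loc([\tau,\infty);V'),
\]
and
\begin{equation}
\|(w(t),z(t,\cdot))\|_{\mathcal X}
\leq M_De^{-\eta(t-\tau)}\|(w_\tau,z_\tau)\|_{\mathcal X},\qquad t\geq\tau,
\label{eq:main}
\end{equation}
where the constant
\[
M_D=\Bigl(1+\frac{\mu^2}{2\eta}\Bigr)^{1/2}
e^{(\underline a_{N,\mu}+3/4)D}\geq1
\]
does not depend on $\tau$, the reference, or the initial data.
\end{theorem}

\begin{proof}
Existence, uniqueness, and regularity follow from
Propositions~\ref{prop:delay-free} and~\ref{prop:closed-loop}. With $f$ as in
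\eqref{eq:switch}, define
\[
E(t)=\|w(t)\|_H^2+\int_t^\infty\|f(\sigma)\|_H^2\,d\sigma .
\]
The integral is the energy of the part of the initial history that has not yet
reached the plant. Since $B$ is an isometry,
$E(\tau)=\|(w_\tau,z_\tau)\|_{\mathcal X}^2$. Before time $\tau+D$, inequality
\eqref{eq:growth} gives $\dot E\leq\gamma E$. Afterwards, $E=\|w\|_H^2$, and
\eqref{eq:decay} gives $\dot E\leq-2\eta E$. Therefore
\[
E(t)\leq e^{(\gamma+2\eta)D}e^{-2\eta(t-\tau)}E(\tau),\qquad t\geq\tau .
\]
By \eqref{eq:input}, $|v|^2\leq\|f\|_H^2+\mu^2\|w\|_H^2$ almost everywhere. Hence
\begin{align*}
\|(w(t),z(t,\cdot))\|_{\mathcal X}^2
&=\|w(t)\|_H^2+\int_t^{t+D}|v(\sigma)|^2\,d\sigma
\leq E(t)+\mu^2\int_t^\infty E(\sigma)\,d\sigma\\
&\leq\Bigl(1+\frac{\mu^2}{2\eta}\Bigr)
e^{(\gamma+2\eta)D}e^{-2\eta(t-\tau)}E(\tau).
\end{align*}
Since $\gamma+2\eta=2\underline a_{N,\mu}+\frac32$, this is \eqref{eq:main}.
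\end{proof}

\begin{remark}
Reading \eqref{eq:mild} in $V'$ enlarges the uniqueness class and does not weaken
the existence statement. Indeed, for $\varphi\in V$, one has
$F(t,\varphi)=-(\uref+\varphi)\varphi_x-\varphi\,\partial_x\uref$, so that
\[
\|F(t,\varphi)\|_H
\leq\sqrt L\,(\MA+\|\varphi\|_H)\|\varphi\|_V+2\CA\|\varphi\|_H .
\]
Thus $F(\cdot,y)\in L^2(I;H)$ for every solution $y$ of \eqref{eq:delay-free}.
The variation-of-constants formulas for $w$ and $p$ therefore also hold with
Bochner integrals in $H$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under the spectral condition \eqref{eq:spectral}, the tracking theorem of
\cite{Cisse} follows from the energy balance of one delay-free equation. The
error is driven by the stored input for a time $D$ and is damped by the nominal
feedback from then on. The full rate $\eta$ is retained because the forcing and
the damping never act together, so no dissipation is spent on absorbing the
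forcing. The reduction relies on exact prediction: as in \cite{Cisse}, the
constant delay, the full state, and the reference over the prediction horizon
must be known. Robustness to errors in these data is not addressed here.

\begin{thebibliography}{99}

\bibitem{Artstein}
Z.~Artstein, \emph{Linear systems with delayed controls: A reduction},
IEEE Trans. Automat. Control, 27 (1982), pp.~869--879.

\bibitem{AT}
A.~Azouani and E.~S. Titi, \emph{Feedback control of nonlinear dissipative
systems by finite determining parameters---a reaction-diffusion paradigm},
Evol. Equ. Control Theory, 3 (2014); arXiv:1301.6992.

\bibitem{BK}
N.~Bekiaris-Liberis and M.~Krstic, \emph{Predictor-feedback stabilization of
multi-input nonlinear systems}, IEEE Trans. Automat. Control, 62 (2017);
arXiv:1508.05756.

\bibitem{CRK}
T.~Caraballo, J.~Real, and P.~E. Kloeden, \emph{Unique strong solutions and
$V$-attractors of a three dimensional system of globally modified Navier--Stokes
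equations}, Adv. Nonlinear Stud., 6 (2006), pp.~411--436.

\bibitem{Cisse}
A.~Ciss\'e, \emph{Predictor-based exponential tracking of turbulent solutions for
the Kuramoto--Sivashinsky equation with input delay}, preprint,
arXiv:2610.00048, 2026.

\bibitem{CEES}
P.~Collet, J.-P. Eckmann, H.~Epstein, and J.~Stubbe, \emph{A global attracting
set for the Kuramoto--Sivashinsky equation}, Comm. Math. Phys., 152 (1993),
pp.~203--214.

\bibitem{Goodman}
J.~Goodman, \emph{Stability of the Kuramoto--Sivashinsky and related systems},
Comm. Pure Appl. Math., 47 (1994), pp.~293--306.

\bibitem{GMC}
P.~Guzm\'an, S.~Marx, and E.~Cerpa, \emph{Stabilization of the linear
Kuramoto--Sivashinsky equation with a delayed boundary control},
IFAC-PapersOnLine, 52 (2019), pp.~70--75.

\bibitem{Krstic}
M.~Krstic, \emph{Input delay compensation for forward complete and
strict-feedforward nonlinear systems}, IEEE Trans. Automat. Control, 55 (2010),
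pp.~287--303.

\bibitem{LM}
J.-L. Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and
Applications}, Vol.~I, Springer, 1972.

\bibitem{LT}
E.~Lunasin and E.~S. Titi, \emph{Finite determining parameters feedback control
for distributed nonlinear dissipative systems---a computational study},
Evol. Equ. Control Theory, 6 (2017); arXiv:1506.03709.

\bibitem{MO}
A.~Z. Manitius and A.~W. Olbrot, \emph{Finite spectrum assignment problem for
systems with delays}, IEEE Trans. Automat. Control, 24 (1979), pp.~541--553.

\bibitem{NST}
B.~Nicolaenko, B.~Scheurer, and R.~Temam, \emph{Some global dynamical properties
of the Kuramoto--Sivashinsky equations: Nonlinear stability and attractors},
Phys. D, 16 (1985), pp.~155--183.

\bibitem{RS}
S.~S. Rodrigues and D.~A. Seifu, \emph{Feedback semiglobal stabilization to
trajectories for the Kuramoto--Sivashinsky equation}, arXiv:2205.13967, 2022.

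\end{thebibliography}

\end{document}
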